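# Closed-form phase transitions for ℓ^p sparse recovery, and the failure of reweighting to attain them

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper determines how many Gaussian measurements ℓ^p minimisation, $0<p\le1$, needs to recover $m$-sparse vectors in $\mathbb R^N$ when $m\to\infty$ and $N/m\to\infty$. Both for a given support and uniformly over all supports, there is a sharp transition at an explicit multiple of $m\log(N/m)$. For $p=1$ the multiples are the constants $2$ and $2e$ of Donoho and Tanner. For $p=1/2$ they are about $0.35$ and $0.97$. More generally we locate the transition for each individual signal and each concave penalty with power-law decay at zero. The formulas are explicit because, on generic data, a form of matching pursuit turns out to reach the global minimum of the non-convex problem to leading order.**

**We also show that the usual algorithms realise none of the uniform gain. Below $2e\,m\log(N/m)$ measurements, every greedy pursuit and every admissible reweighted ℓ^1 scheme fails on some $m$-sparse vector, unless it examines $m(N/m)^\gamma$ atoms for an explicit $\gamma>0$.**

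## I. Introduction and state of the art

This paper is about the number of random measurements that a non-convex sparsity penalty needs. We observe $\mathbf x=\mathbf{\Phi y}^\star$, where $\mathbf\Phi\in\mathbb R^{M\times N}$, $M<N$, and $\mathbf y^\star$ has at most $m$ nonzero entries. We estimate $\mathbf y^\star$ by solving

$$\min_{\mathbf y}\|\mathbf y\|_p^p\quad\text{s.t.}\quad\mathbf{\Phi y}=\mathbf x.\tag{1}$$

Taking $p<1$ has long been expected to save measurements. We compute the saving when the undersampling is severe, and then ask whether standard algorithms can obtain it.

The columns $\boldsymbol\phi_i$ of the dictionary $\mathbf\Phi$ are called atoms, and $\mathcal N(\mathbf\Phi)$ is its null space. The vector $\mathbf z_\Omega$ keeps the entries of $\mathbf z$ in $\Omega$ and sets the others to zero. A vector is *flat* if it has exactly $m$ nonzero entries, all of one magnitude.

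Throughout, $\mathbf\Phi$ has independent $N(0,1/M)$ entries. We put $L=\log(N/m)$ and $K=M/(2L)$, and take limits along any sequence with

$$m\to\infty,\qquad N/m\to\infty,\qquad \frac{M}{mL}\to c\in(0,\infty).\tag{2}$$

Thus $m/K\to\alpha:=2/c$, while $K=o(M)$ and $M=o(N)$. The regime includes $m=N^b$ for every $0<b<1$. "With high probability" (w.h.p.) means with probability tending to one.

### A. Known conditions for ℓ^p recovery

Define the null space constants

$$\nu_p(\Omega)=\sup_{0\ne\mathbf z\in\mathcal N(\mathbf\Phi)}\frac{\|\mathbf z_\Omega\|_p^p}{\|\mathbf z_{\Omega^c}\|_p^p},\qquad\nu_p(m)=\max_{|\Omega|\le m}\nu_p(\Omega).$$

Problem (1) uniquely recovers all vectors supported in $\Omega$ if and only if $\nu_p(\Omega)<1$, and all $m$-sparse vectors if and only if $\nu_p(m)<1$ [5].

These conditions are usually checked through the restricted isometry property (RIP). Davies and Gribonval [1], [2] found restricted isometry constants at which (1) can fail, and their values were later shown to be sharp [3], [4]. They also pointed out that this worst case analysis leaves two questions unanswered.

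1) *Where are the phase transitions of random dictionaries when $p<1$?* For $p=1$, Donoho and Tanner [6] showed that a given vector is recovered when $c>2$ and lost when $c<2$, and that all vectors are recovered when $c>2e$. For $p<1$, the critical $c$ for uniform recovery is known to be of order $p$, up to constant factors [7], [8]. Wang, Xu and Tang [9] found sharp thresholds in the opposite limit $M/N\to1$. For fixed $M/N$ see the bounds in [9], [10] and the replica analysis in [11]. To our knowledge the critical $c$ in (2) has not been identified for any $p<1$.

2) *Does iteratively reweighted ℓ^1 minimisation [12] have better uniform performance than ℓ^1?* It is no better in terms of the RIP [1], but the examples showing this have one-dimensional null spaces. For random signals with suitable amplitude distributions, reweighting does help [13]. Evidence of an algorithmic barrier at the scale $m\log N$, for a given binary signal, is presented in [14].

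### B. New results

Let $I(t)=t-1-\log t$. For $\alpha\ge0$ let $\rho(\alpha)$ be the solution in $(0,1]$ of $I(\rho)=\alpha$. With the convention $0^0=1$, put

$$C_p=\frac{(2-p)^{2-p}}{p\,(2-2p)^{1-p}}.$$

The first question has the following answer.

**Theorem 1:** Let $0<p\le1$, let $\rho_p$ be the unique solution in $(0,1)$ of $I(\rho)^{2-p}=C_p^2\rho^p$, and define

$$c_W(p)=2\,C_p^{-2/(2-p)},\qquad c_S(p)=2/I(\rho_p).$$

- If $c>c_S(p)$ then w.h.p. (1) uniquely recovers every $m$-sparse vector. If $c<c_S(p)$ then w.h.p. it fails on some flat vector.
- Let $\Omega$ be a given set of $m$ indices. If $c>c_W(p)$ then w.h.p. (1) uniquely recovers every vector supported in $\Omega$. If $c<c_W(p)$ then it fails w.h.p. on any given flat vector.

More precisely, for every $c$, in probability,

$$\nu_p(\Omega)\to\frac{\alpha^{1-p/2}}{C_p},\qquad\nu_p(m)\to\frac{\alpha^{1-p/2}}{C_p\,\rho(\alpha)^{p/2}}.\tag{3}$$

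| $p$ | 1 | 0.9 | 0.75 | 0.5 | 0.25 | $p\to0$ |
|---|---|---|---|---|---|---|
| $c_W(p)$ | 2 | 1.02 | 0.61 | 0.35 | 0.19 | $\sim p$ |
| $c_S(p)$ | $2e\approx5.44$ | 3.16 | 1.91 | 0.97 | 0.43 | $\sim p/\omega$ |

*Table I. The weak and strong thresholds for $M/(m\log(N/m))$. Here $\omega\approx0.567$ solves $\omega e^\omega=1$.*

In particular, ℓ^{1/2} minimisation recovers all $m$-sparse vectors from fewer than half the measurements that ℓ^1 needs for a single one.

Theorem 1 is a special case of a result on concave penalties. Call $f:[0,\infty)\to[0,\infty)$ a *penalty* if it is concave and nondecreasing, $f(0)=0<f(1)$, and for some $\Lambda,\tau>0$,

$$f(ts)\le\Lambda t^\tau f(s)\qquad(0<s,t\le1).\tag{4}$$

Condition (4) holds for $u^p$. It also holds whenever $f'(0)<\infty$, as for the log-sum, capped ℓ^1, SCAD and minimax concave penalties. The relevant entries have size $K^{-1/2}$, so we use the cost

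$$F(\mathbf v)=\frac1K\sum_if\big(\sqrt K\,|v_i|\big).$$

Its behaviour is governed by one scalar function:

$$V(R)=\int_0^R\lambda(t)\,dt,\qquad\lambda(t)=\inf_{0<u<2\sqrt t}\frac{f(u)}{2u\sqrt t-u^2}.\tag{5}$$

**Theorem 2:** Let $f$ be a penalty.

1) If $\mathbf x\neq0$ is independent of $\mathbf\Phi$ and has bounded norm, then
$$\min\{F(\mathbf v):\mathbf{\Phi v}=\mathbf x\}=(1+o_P(1))\,V(\|\mathbf x\|_2^2).$$
The matching pursuit of Section II-D attains this value.

2) Let $\mathbf y\ne0$ be a given $m$-sparse vector of bounded norm, and put
$$\Gamma(\mathbf y)=\sup_{\mathbf h\ne0}\frac{F(\mathbf y)-F(\mathbf y-\mathbf h)}{V(\|\mathbf h\|_2^2)}.$$
If $\limsup\Gamma(\mathbf y)<1$ then w.h.p. $\mathbf y$ is the unique minimiser of $F$ on $\mathbf y+\mathcal N(\mathbf\Phi)$. If $\liminf\Gamma(\mathbf y)>1$ then w.h.p. it is not a minimiser.

3) For every $R>0$, in probability,
$$\min\{F(\mathbf z_{\Omega^c}):\mathbf z\in\mathcal N(\mathbf\Phi),\ |\Omega|\le m,\ \|\mathbf z_\Omega\|_2^2=R\}\to V(\rho(\alpha)R).$$
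If $\Omega$ is instead a given set of $m$ indices, the limit is $V(R)$. Both limits are attained with $\mathbf z_\Omega$ flat.

For $f(u)=u^p$ the best $u$ in (5) is $\theta_p\sqrt t$, where $\theta_p=(2-2p)/(2-p)$, and $V(R)=C_pR^{p/2}$. Hölder's inequality gives $F(\mathbf z_\Omega)\le(m/K)^{1-p/2}\|\mathbf z_\Omega\|_2^p$, with equality for flat vectors. Part 3 therefore gives (3). Both limits in (3) increase with $\alpha$, and they equal one at $c_W(p)$ and $c_S(p)$ respectively. Failure on a given flat vector is part 2 with $\mathbf h=\mathbf y$. This proves Theorem 1.

The idea behind (5) is as follows. When the residual has energy $t$, a matching pursuit step of size $u/\sqrt K$ costs $f(u)/K$ and removes energy about $(2u\sqrt t-u^2)/K$. So $V$ is the cost of always taking the step with the best ratio. The main work, in Section II, is to show that no coordinated choice of atoms does better. The proof combines nested counting constraints, as in Derrida's generalised random energy model [16], with a dual functional resembling that of Crisanti and Sommers [17]. Order-of-magnitude upper bounds for the minimum in part 1 are known as quotient properties [15].

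These results concern the global minimiser. When that minimiser is the sparse vector, it still has to be found. Section III addresses this and answers the second question.

## II. The null space of a Gaussian dictionary

### A. A dual description of V

With $f'$ the right derivative, define for $D,u>0$

$$g(D)=\frac14\inf_{u>0}\Big(\frac{f(u)}u+\frac uD\Big)^2,\qquad\mu(u)=f(u)-\frac{uf'(u)}2.$$

**Lemma 1:**

1) $V$ is finite, increasing and concave, and $R\lambda(R)\le f(\sqrt R)\le V(R)$.

2) $Dg(D)$ is nondecreasing, $D^2g(D)=R$ at $D=1/\lambda(R)$, and
$$V(R)=\int_0^\infty\min\Big\{g(D),\frac R{D^2}\Big\}\,dD=\inf_{d>0}\Big(\frac Rd+\int_0^dg\Big).\tag{6}$$

3) $\mu$ is nondecreasing, $f/2\le\mu\le f$, and for all $u,D>0$,
$$\frac{\mu(u)}D+\frac{\mu(u)\,(f(u)-\mu(u))}{u^2}\ge g(D).\tag{7}$$

*Proof:* The function $\lambda$ is nonincreasing. Taking $u=\sqrt t$ gives $\lambda(t)\le f(\sqrt t)/t$, which is integrable at zero by (4). As $f$ is nondecreasing, the infimum in (5) may be restricted to $u\le\sqrt t$. As $f(u)/u$ is nonincreasing, $\lambda(t)\ge f(\sqrt R)/(2\sqrt{Rt})$ for $t\le R$. Integration gives part 1.

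On $(0,\infty)$, $f$ is the infimum of its affine majorants $a+bu$ with $a,b\ge0$. Hence

$$g(D)=\inf_{(a,b)}\big(\sqrt{a/D}+b/2\big)^2.\tag{8}$$

So $g$ is nonincreasing and $Dg(D)$ is nondecreasing, which makes $g$ continuous. Its definition shows that $g>0$ and that $D^2g(D)\to0$ as $D\to0$. Thus $D^2g(D)$ is an increasing bijection of $(0,\infty)$. Moreover

$$t\le D^2g(D)\iff 2u\sqrt t-u^2\le Df(u)\ \text{ for all }u\iff1/D\le\lambda(t).$$

This identifies the inverse bijection, and gives $\lambda(t)=\int_0^\infty\mathbf 1\{t\le D^2g(D)\}D^{-2}\,dD$. Integrating over $t$ proves (6).

For part 3 take the tangent at $u$, with $b=f'(u)$ and $a=f(u)-bu$. The intercept $a$ is nondecreasing in $u$ and lies in $[0,f(u)]$, and $\mu=(a+f)/2$. The left side of (7) equals

$$\Big(a+\frac{bu}2\Big)\Big(\frac1D+\frac b{2u}\Big),$$

which is at least $(\sqrt{a/D}+b/2)^2$ by Cauchy–Schwarz. Now use (8). ■

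By (6), the criterion of Theorem 2 reduces to scalar problems. Writing $Y_i=\sqrt K|y_i|$, we have $\Gamma(\mathbf y)\le1$ exactly when, for all $d>0$,

$$\frac1K\sum_i\max_{s\ge0}\Big[f(Y_i)-f(s)-\frac{(Y_i-s)^2}d\Big]\le\int_0^dg.$$

### B. Gram matrices of sparse vectors

Let $\mathbf w_0,\dots,\mathbf w_j$ be unit vectors with disjoint supports, and let $\mathbf G$ be the Gram matrix of $\mathbf{\Phi w}_0,\dots,\mathbf{\Phi w}_j$. Gram–Schmidt gives $\mathbf{\Phi w}_l=\sum_{i\le l}T_{li}\mathbf q_i$ with orthonormal $\mathbf q_i$. Then

$$\mathcal I(\mathbf G):=\operatorname{tr}\mathbf G-(j+1)-\log\det\mathbf G=\sum_{l=0}^jI_l,\qquad I_l:=I(T_{ll}^2)+\sum_{i<l}T_{li}^2.$$

**Lemma 2:** Fix $J,Q,\epsilon>0$ and a given set $\Omega_0$ of at most $m$ indices. W.h.p. the following holds for all such families with $j\le J$. If their supports contain in total $s\le QK$ indices outside $\Omega_0$, then

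$$\mathcal I(\mathbf G)\le s/K+\epsilon.\tag{9}$$

*Proof:* For a fixed family the $T_{li}$ are independent, $\sqrt M\,T_{li}$ is standard normal for $i<l$, and $MT_{ll}^2\sim\chi^2_{M-l}$. By Stirling's formula, $T_{ll}^2$ has density $e^{o(M)}t^{-1-l/2}e^{-MI(t)/2}$. So $\mathbb E\,e^{\zeta M\mathcal I(\mathbf G)/2}\le e^{o(M)}$ for each fixed $0<\zeta<1$. Take $\zeta$ close to one and recall that $M/(2K)=L$. Markov's inequality gives

$$\mathbb P\big(\mathcal I(\mathbf G)>s/K+\epsilon/2\big)\le e^{-sL-\epsilon M/8+o(M)}.$$

There are at most $(eN/s)^s\le e^{sL+m}$ choices of the $s$ indices. For fixed $\eta\le1/2$, there are then $e^{O(K)}=e^{o(M)}$ ways to choose the supports and one point in an $\eta$-net of each corresponding unit sphere. A union bound proves (9), with $\epsilon/2$, for all net points.

The case $j=0$ and the usual net argument bound the norm of every submatrix involved by a constant independent of $\eta$. Any $\mathbf G$ is therefore within $O(\eta)$ of the Gram matrix of a family of net points. The latter lies in the compact set $\{\mathcal I\le Q+\epsilon\}$ of positive definite matrices, near which $\mathcal I$ is uniformly continuous. A small fixed $\eta$ completes the proof. ■

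### C. A lower bound for every null vector

**Proposition 1:** Fix a penalty $f$, numbers $R_0,\epsilon'>0$, and a given set $\Omega_0$ of at most $m$ indices. W.h.p., for all $\mathbf z\in\mathcal N(\mathbf\Phi)$ and all $|\Omega|\le m$ with $\|\mathbf z_\Omega\|_2^2\le R_0$,

$$F(\mathbf z_{\Omega^c})\ge(1-\epsilon')\,V\big(\rho(\alpha_0)\|\mathbf z_\Omega\|_2^2\big),$$

where $\alpha_0=0$ if $\Omega=\Omega_0$ and $\alpha_0=\alpha$ otherwise.

*Proof:* We work on the event of Lemma 2, with a small $\epsilon<1/2$ and with its other two constants large enough for the choices below. The rest of the argument is deterministic.

*Step 1: normalisation.* Let $r=\|\mathbf z_\Omega\|_2$, which we may assume positive. Replace $\mathbf z$ by $\mathbf z/r$ and $f$ by $f(r\,\cdot)/f(r)$. Both sides of the claim are divided by $f(r)$. So we may assume that $\|\mathbf z_\Omega\|_2=1$, $f(1)=1$, and

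$$u\le f(u)\le\Lambda'u^\tau,\qquad\sqrt R\le V(R)\le(2\Lambda'/\tau)R^{\tau/2}\qquad(u,R\le1),\tag{10}$$

where $\Lambda'=\Lambda\max\{1,\sqrt{R_0}\}$. We may also assume $F(\mathbf z_{\Omega^c})\le V(1)$.

Choose the following constants in order. By (10) they can be taken independent of $r$.

- $Q\ge1$ such that $I(t)\le Q+1$ implies $t\le(1+\epsilon)^2Q$.
- $u_*\in(0,\epsilon]$ such that $V(u_*^2/\epsilon^2)+8Qf(u_*)\le\epsilon$.
- An integer $J$ with $J\epsilon u_*>2\Lambda'/\tau$.

Sort the entries of $\mathbf z_{\Omega^c}$ by decreasing magnitude and cut them into blocks of size $\Delta K:=\lceil\epsilon K\rceil$. Thus $\epsilon\le\Delta\le2\epsilon$. Write

$$\mathbf z=\sum_{j=0}^J\sigma_j\mathbf w_j+\mathbf z'.$$

Here $\mathbf w_0=\mathbf z_\Omega$ and $\sigma_0=1$. For $j\ge1$, $\sigma_j\mathbf w_j$ is the $j$th block, with $\|\mathbf w_j\|_2=1$. If there are fewer than $J$ nonzero blocks, reduce $J$ accordingly.

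The numbers $u_j=\sigma_j/\sqrt\Delta$, $j\ge1$, are nonincreasing. For $j\ge2$ each entry of block $j-1$ has magnitude at least $u_j/\sqrt K$. Hence

$$\Delta\sum_{j=2}^Jf(u_j)+F(\mathbf z')\le F(\mathbf z_{\Omega^c}).\tag{11}$$

*Step 2: the remainder.* All entries of $\mathbf z'$ have magnitude at most $u_*/\sqrt K$, since otherwise the first $J$ blocks would cost more than $V(1)$. By Lemma 2 with $j=0$, every $\lceil QK\rceil$-sparse $\mathbf w$ satisfies $\|\mathbf{\Phi w}\|_2\le(1+\epsilon)\sqrt Q\|\mathbf w\|_2$.

Cut $\mathbf z'$ into sorted groups of that size. The ℓ^2 norm of each group after the first is at most the ℓ^1 norm of its predecessor divided by $\sqrt{QK}$. So $\mathbf e=\mathbf{\Phi z}'$ satisfies

$$\|\mathbf e\|_2\le4Qu_*+(1+\epsilon)\frac{\|\mathbf z'\|_1}{\sqrt K}\le4Qu_*+(1+\epsilon)\frac{u_*}{f(u_*)}F(\mathbf z').$$

For $t\ge u_*^2/\epsilon^2$, taking $u=u_*$ in (5) gives $\lambda(t)\le(1+\epsilon)f(u_*)/(2u_*\sqrt t)$. Therefore

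$$V(\|\mathbf e\|_2^2)\le V(u_*^2/\epsilon^2)+(1+\epsilon)\frac{f(u_*)}{u_*}\|\mathbf e\|_2\le\epsilon+(1+\epsilon)^2F(\mathbf z').$$

By (6) there is a $d>0$ with

$$\frac{\|\mathbf e\|_2^2}d+\int_0^dg\le2\epsilon+(1+\epsilon)^2F(\mathbf z').\tag{12}$$

*Step 3: a weighted inequality.* Put

$$R=\rho(\alpha_0+2\epsilon),\qquad\bar\mu=R\lambda(R)\le1,\qquad t=T_{00}^2.$$

Lemma 2 gives $I(t)+\sum_{l=1}^jI_l\le I(R)+j\Delta$ for $0\le j\le J$. The case $j=0$ shows that $t\ge R$. Consequently

$$\sum_{l=1}^j(I_l-\Delta)\le I(R)-I(t)\le\log(t/R).$$

The weights $\mu_j=\min\{\mu(u_j),\bar\mu\}$ are positive and nonincreasing. Summation by parts yields

$$\sum_{j=1}^J\mu_jI_j\le\Delta\sum_{j=1}^J\mu_j+\bar\mu\log(t/R).\tag{13}$$

Let $D_i=d+\sum_{j>i}\sigma_j^2/\mu_j$. The component of the equation $\mathbf{\Phi z}=0$ along $\mathbf q_i$ reads

$$\sigma_iT_{ii}=-\sum_{j>i}\sigma_jT_{ji}-\langle\mathbf e,\mathbf q_i\rangle.$$

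By Cauchy–Schwarz,

$$\frac{\sigma_i^2T_{ii}^2}{D_i}\le\sum_{j>i}\mu_jT_{ji}^2+\frac{\langle\mathbf e,\mathbf q_i\rangle^2}d.$$

Sum over $0\le i\le J$ and add $\sum_{j\ge1}\mu_jI(T_{jj}^2)$ to both sides. On the left use $\min_{s>0}\{as+I(s)\}=\log(1+a)$, with $a=\sigma_j^2/(\mu_jD_j)$. On the right use (13). This gives

$$\frac t{D_0}+\sum_{j=1}^J\mu_j\log\frac{D_{j-1}}{D_j}\le\Delta\sum_{j=1}^J\mu_j+\bar\mu\log\frac tR+\frac{\|\mathbf e\|_2^2}d.\tag{14}$$

*Step 4: evaluation.* Let $f_j=f(u_j)$ if $\mu(u_j)\le\bar\mu$, and $f_j=\bar\mu$ otherwise. Then

$$\mu_j\log\frac{D_{j-1}}{D_j}+\Delta(f_j-\mu_j)\ge\int_{D_j}^{D_{j-1}}\min\Big\{g(D),\frac{\bar\mu}D\Big\}\,dD.$$

In the second case this is immediate. In the first it is the integral of (7), because $D_{j-1}-D_j=\Delta u_j^2/\mu_j$. Since $D_J=d$ and $t/D_0=\int_{D_0}^\infty tD^{-2}\,dD$, inequality (14) implies

$$\int_0^\infty\min\Big\{g(D),\frac{\bar\mu}D,\frac t{D^2}\Big\}\,dD\le\Delta\sum_{j=1}^Jf_j+\bar\mu\log\frac tR+\frac{\|\mathbf e\|_2^2}d+\int_0^dg.$$

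By Lemma 1, the minimum equals $g(D)$ up to $D=R/\bar\mu$, then $\bar\mu/D$ up to $D=t/\bar\mu$, and then $t/D^2$. The left side is thus

$$\int_0^{R/\bar\mu}g+\bar\mu\log\frac tR+\bar\mu=V(R)+\bar\mu\log\frac tR.$$

The logarithms cancel. Also $f_1\le2\bar\mu\le2$ and $f_j\le f(u_j)$. With (11) and (12) we obtain

$$V\big(\rho(\alpha_0+2\epsilon)\big)\le(1+\epsilon)^2F(\mathbf z_{\Omega^c})+6\epsilon.$$

By concavity the left side is at least $V(\rho(\alpha_0))\,\rho(\alpha_0+2\epsilon)/\rho(\alpha_0)$. By (10), $V(\rho(\alpha_0))\ge\sqrt{\rho(\alpha_0)}$. A sufficiently small $\epsilon$ now gives the claim. ■

### D. Matching pursuit attains the bound

The following procedure adapts the successive encoder for sparse regression codes [18], with the step length tuned to $f$. Set aside $M$ disjoint batches of $\lfloor N/(4M)\rfloor$ atoms and a reserve of $2M$ further atoms. This uses at most half of the dictionary. Start from the residual $\mathbf r=\mathbf x$ and, for each batch in turn:

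- let $R=\|\mathbf r\|_2^2$, and choose $\theta\in[L^{-1/2},1]$ minimising $f(\theta\sqrt R)/(\theta(2-\theta))$;
- find the atom $\boldsymbol\phi$ of the batch with the largest $|\langle\boldsymbol\phi,\mathbf r\rangle|$;
- give it the coefficient $\theta\sqrt{R/K}\,\operatorname{sign}\langle\boldsymbol\phi,\mathbf r\rangle$ and update $\mathbf r$.

Finally, represent the last residual exactly on the reserve, with least ℓ^2 norm.

**Proposition 2:** If $\mathbf x\ne0$ has bounded norm and is independent of the atoms set aside, then the output $\mathbf v$ satisfies $\mathbf{\Phi v}=\mathbf x$ and $F(\mathbf v)=(1+o_P(1))V(\|\mathbf x\|_2^2)$. If $\mathbf x$ is independent of $\mathbf\Phi$, every solution of $\mathbf{\Phi v}=\mathbf x$ costs at least $(1-o_P(1))V(\|\mathbf x\|_2^2)$.

*Proof:* By conditioning, it suffices to treat deterministic $\mathbf x$.

For the lower bound, rotation invariance lets us replace $\mathbf x$ by $\|\mathbf x\|_2\boldsymbol\phi_0/\|\boldsymbol\phi_0\|_2$, where $\boldsymbol\phi_0$ is an extra Gaussian atom. A solution $\mathbf v$ then gives a null vector of the enlarged dictionary. Apply Proposition 1 with $\Omega_0=\{0\}$, using $\|\boldsymbol\phi_0\|_2\to1$ and the concavity of $V$.

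For the upper bound, each batch is independent of the current residual and has size $e^{(1+o(1))L}$. The selected atom has $|\langle\boldsymbol\phi,\mathbf r\rangle|=\xi\sqrt{R/M}$, where $\xi$ is the largest magnitude among that many standard normal variables. Thus $\mathbb E\xi\sim\sqrt{2L}$ and $\mathbb E\|\boldsymbol\phi\|_2^2=(\mathbb E\xi^2+M-1)/M\to1$. Given the past, the new residual energy $R'$ satisfies

$$\mathbb ER'=R-(1+o(1))\,R\,\theta(2-\theta)/K,\tag{15}$$

uniformly in $\theta$ and $R$.

Since $f(u)/u$ is nonincreasing, restricting $\theta$ to $[L^{-1/2},1]$ loses little:

$$f(\theta\sqrt R)\le(1+L^{-1/2})\,\lambda(R)\,R\,\theta(2-\theta).$$

Concavity gives $V(R')\le V(R)+\lambda(R)(R'-R)$. So the cost $f(\theta\sqrt R)/K$ of the step is at most $(1+o(1))(V(R)-\mathbb EV(R'))$. The sum telescopes. If $Y$ is the cost of the $M$ steps divided by $V(\|\mathbf x\|_2^2)$, then $\mathbb EY\le1+o(1)$.

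By (15), the last residual has expected energy at most $e^{-(2-o(1))\sqrt L}\|\mathbf x\|_2^2$. The least singular value of the $M\times2M$ reserve tends to $\sqrt2-1$. So w.h.p. the reserve coefficients $\mathbf w$ satisfy $\|\mathbf w\|_2\le e^{-\sqrt L/2}\|\mathbf x\|_2$. Jensen's inequality, (4) and Lemma 1 give

$$F(\mathbf w)\le4Lf(\|\mathbf w\|_2)=O\big(Le^{-\tau\sqrt L/2}\big)f(\|\mathbf x\|_2)=o\big(V(\|\mathbf x\|_2^2)\big).$$

The lower bound now forces $Y\ge1-o_P(1)$. Together with $Y\ge0$ and $\mathbb EY\le1+o(1)$, this gives $Y\to1$ in probability. ■

### E. The worst support

It remains to find a flat vector that $\mathbf\Phi$ shrinks as much as Lemma 2 allows. We combine a second moment estimate with concentration, following Frieze [19]. Take $m$ disjoint groups of $n_0=\lfloor N/(2m)\rfloor$ indices in the first half of the dictionary. Let $\mathcal C$ be the set of vectors with one entry $1/\sqrt m$ in each group and zeros elsewhere.

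**Lemma 3:** $\min_{\mathbf y\in\mathcal C}\|\mathbf{\Phi y}\|_2^2\to\rho(\alpha)$ in probability.

*Proof:* The lower bound is Lemma 2 with $j=0$. For the upper bound fix $t\in(\rho(\alpha),1)$, so that $I(t)<\alpha$. Let $Z$ count the $\mathbf y\in\mathcal C$ with $\|\mathbf{\Phi y}\|_2^2\le t$. Then $\mathbb EZ=n_0^me^{-MI(t)/2+o(M)}$, and $n_0^m=e^{\alpha M/2+o(M)}$.

Suppose $\langle\mathbf y,\mathbf y'\rangle=q$. Then $M(\|\mathbf{\Phi y}\|_2^2+\|\mathbf{\Phi y}'\|_2^2)$ is distributed as $(1+q)X+(1-q)X'$, with $X,X'$ independent $\chi_M^2$ variables. Put $a=1/t-1$ and $s=(1-q)/(1+q)$. Chernoff's bound with parameter $a/(2+2q)$ shows that both vectors are counted with probability at most

$$\exp\Big(-\frac M2\Big[I(t)+\log(1+sa)-\frac{sa}{1+a}\Big]\Big).$$

We claim that

$$\log(1+sa)-\frac{sa}{1+a}\ge\frac{2s}{1+s}\Big(\log(1+a)-\frac a{1+a}\Big)=(1-q)I(t).$$

Indeed, the difference of the two sides vanishes at $a=0$, and its derivative in $a$ is

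$$\frac{sa(1-s)(s+a)}{(1+a)^2(1+sa)(1+s)}\ge0.$$

For each $\mathbf y$, at most $2^mn_0^{(1-q)m}$ vectors $\mathbf y'$ have overlap $q$. Hence

$$\frac{\mathbb EZ^2}{(\mathbb EZ)^2}\le e^{o(M)}\max_{0\le q\le1}e^{-q(\alpha-I(t))M/2}=e^{o(M)},$$

and $\mathbb P(Z>0)\ge e^{-o(M)}$.

The variable $\min_{\mathcal C}\|\mathbf{\Phi y}\|_2$ is an $M^{-1/2}$-Lipschitz function of standard normal variables. Gaussian concentration shows first that its mean is at most $\sqrt t+o(1)$, and then that it is at most $\sqrt t+o_P(1)$. ■

### F. Proof of Theorem 2

Part 1 is Proposition 2.

For part 2 let $\Omega$ be the support of $\mathbf y$. For $0\ne\mathbf z\in\mathcal N(\mathbf\Phi)$,

$$F(\mathbf y-\mathbf z)=F(\mathbf y-\mathbf z_\Omega)+F(\mathbf z_{\Omega^c}).$$

Suppose $\limsup\Gamma(\mathbf y)<1$. If $\mathbf z_\Omega=0$, the right side exceeds $F(\mathbf y)$. If $0<\|\mathbf z_\Omega\|_2\le\|\mathbf y\|_2$, it does so by Proposition 1 with $\Omega_0=\Omega$. If $\|\mathbf z_\Omega\|_2>\|\mathbf y\|_2$, shrink $\mathbf z$ until these norms agree. This does not increase $F(\mathbf z_{\Omega^c})$, so Proposition 1 gives $F(\mathbf z_{\Omega^c})\ge(1-\epsilon')V(\|\mathbf y\|_2^2)>F(\mathbf y)$.

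Suppose instead that $\liminf\Gamma(\mathbf y)>1$. Choose $\mathbf h$ nearly attaining the supremum. By clipping, we may take each $h_i$ between $0$ and $y_i$. Then $\mathbf{\Phi h}$ is independent of the atoms outside $\Omega$ and has norm $(1+o_P(1))\|\mathbf h\|_2$. Proposition 2 represents it by a vector $\mathbf v$ on those atoms. The feasible vector $\mathbf y-\mathbf h+\mathbf v$ costs less than $\mathbf y$ w.h.p.

The lower bounds in part 3 are Proposition 1. For a given $\Omega$, take a flat $\mathbf y$ on $\Omega$ with $\|\mathbf y\|_2^2=R$. Represent $\mathbf{\Phi y}$ by $\mathbf v$ on $\Omega^c$ as above, and set $\mathbf z=\mathbf y-\mathbf v$. When $\Omega$ is free, let $\mathbf y/\sqrt R$ be the minimiser in Lemma 3. Then $\mathbf{\Phi y}$ depends only on the first half of the dictionary, and Proposition 2 applies on the second half. ■

## III. Reweighted ℓ^1 implementations and other pursuits

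In practice (1) is often attacked through a sequence of convex problems

$$\min_{\mathbf v}\|\mathbf{Wv}\|_1\quad\text{s.t.}\quad\mathbf{\Phi v}=\mathbf x,\tag{16}$$

with $\mathbf W$ diagonal and nonnegative. If (16) has several solutions we take the one of least ℓ^2 norm. A scheme is *admissible* in the sense of [1] if it starts from $\mathbf W=\mathbf{Id}$, computes each new $\mathbf W$ from the previous solution, and gives the largest weight, assumed positive, to every zero entry of that solution. We consider a larger class.

**Definition 1 (Pursuits):** A *pursuit* receives $\mathbf x$ and may perform unlimited measurable computation. It initially knows no atoms, and reads them through two kinds of step.

- In a *greedy step* it chooses any score function, and reads the unread atom with the highest score $s(i,\boldsymbol\phi_i)$. Ties are broken by index.
- In an *ℓ^1 step* it chooses any nonnegative weights on the atoms already read, and weight one on the others. It receives the solution of (16) and reads the atoms in its support.

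Each choice may depend on everything seen so far. The output must be supported on atoms that have been read. The pursuit has *width* $n$ if it reads at most $n$ atoms.

Orthogonal matching pursuit, CoSaMP, subspace pursuit and iterative hard thresholding are pursuits that read $O(m)$ atoms per iteration. Admissible reweighting schemes are pursuits too. By linear programming duality, the new atoms in an ℓ^1 step satisfy $\langle\boldsymbol\phi_i,\boldsymbol\xi\rangle=\pm1$ for a common vector $\boldsymbol\xi$. Almost surely no $M+1$ atoms do so. Hence an ℓ^1 step reads at most $M$ new atoms.

**Proposition 3 (Pursuit performance):** Let $0<\gamma<1$ and $0<t<(1-\gamma)\alpha$. Let $\Omega$ be a uniformly random set of $m$ indices, $\mathbf y=\mathbf 1_\Omega/\sqrt m$, and $\mathbf x=\mathbf{\Phi y}$. There is a $\kappa>0$ such that, for large problem sizes, every pursuit of width $n\le m(N/m)^\gamma$ satisfies

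$$\mathbb P(\text{the output is }\mathbf y\mid\mathbf x)\le e^{-\kappa M}\quad\text{almost surely on }\{\|\mathbf x\|_2^2\le t\}.$$

*Proof:* For an index set $S$, run the pursuit on the same $\mathbf x$ with both kinds of step restricted to the atoms in $S$. Stop it if it has read more than $n$ atoms. Let $U(S)$ be the set it reads, so that $|U(S)|\le n+M$.

We show that success forces a restricted run to find a small part of $\Omega$, and that this is statistically impossible. The first step is in the spirit of sample compression arguments [21].

*Step 1: if the output is $\mathbf y$ and $1\le k<m$, then almost surely some $B\subset\Omega$ of size $k$ satisfies $B\subset U(\Omega^c\cup B)$.*

A successful run reads all of $\Omega$. Consider the first step after which at least $k$ atoms of $\Omega$ have been read. Let $A\subset\Omega$ be those read before it. For any $B$ with $A\subset B\subset\Omega$, the run restricted to $\Omega^c\cup B$ agrees with the original run until that step. If the step is greedy, let $B$ consist of $A$ and the selected atom.

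Suppose it is an ℓ^1 step. Compare feasible vectors by the pair $(\|\mathbf{Wv}\|_1,\|\mathbf v\|_2^2)$ in lexicographic order. For $C\subset\Omega\setminus A$, let $\mathbf v(C)$ be the best feasible vector supported in $\Omega^c\cup A\cup C$. Call $C$ *full* if it is contained in the support of $\mathbf v(C)$. It suffices to find a full set $C$ of size $k'=k-|A|$, and to take $B=A\cup C$.

Suppose there is none. The empty set is full. Among the full sets of size less than $k'$, choose $C$ with $\mathbf v=\mathbf v(C)$ best. The unrestricted solution $\mathbf v'$ has at least $k'$ nonzero entries in $\Omega\setminus A$, so it differs from $\mathbf v$ and is strictly better. By convexity, the pair of directional derivatives at $\mathbf v$ along $\mathbf v'-\mathbf v$ is lexicographically negative.

The support $\Sigma$ of $\mathbf v$ omits an index of $\Omega$. Almost surely $\mathbf x$ is not in the span of any set of fewer than $M$ atoms that omits an index of $\Omega$, and any $M$ atoms are independent. So the atoms of $\Sigma$ span $\mathbb R^M$, and we can write

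$$\mathbf v'-\mathbf v=\mathbf z^0+\sum_{i\notin\Sigma}\mathbf z^i,$$

with null vectors $\mathbf z^0$ supported in $\Sigma$ and $\mathbf z^i$ supported in $\Sigma\cup\{i\}$.

Both directional derivatives are additive over this sum. One term therefore has a lexicographically negative pair. A small move along it improves $\mathbf v$, because the first objective is piecewise linear. By the optimality of $\mathbf v$, this term is some $\mathbf z^i$ with $i\in\Omega\setminus(A\cup C)$.

Hence $\mathbf v(C\cup\{i\})$ is strictly better than $\mathbf v$. The part of its support in $\Omega\setminus A$ is a full set of size at most $k'$, and so of size less than $k'$. This contradicts the choice of $C$.

*Step 2: such a set $B$ is unlikely to exist.*

Let $B$ be a uniformly random $k$-subset of $\Omega$. Put $S=\Omega^c\cup B$ and $\beta=k/m$, and let $E$ be the event $B\subset U(S)$. By Step 1, the probability of success given $\mathbf x$ is at most $2^m\,\mathbb P(E\mid\mathbf x)$.

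Let $P$ be the law of $B$ and the atoms in $S$, given $\mathbf x$ and $S$. Under $P$ the set $B$ is uniform among the $k$-subsets of $S$. Let $P_0$ be the law under which $B$ is again uniform, but all atoms in $S$ are independent $N(0,\mathbf{Id}/M)$ vectors. Under $P_0$ the sets $B$ and $U(S)$ are independent, so

$$P_0(E)\le\Big(\frac{n+M}{N-m}\Big)^k\le\exp\Big(-\frac{M\beta}2\big((1-\gamma)\alpha-o(1)\big)\Big).$$

Given $B$, Gaussian conditioning shows that the two laws differ only in the component $\sqrt{M/k}\sum_{i\in B}\boldsymbol\phi_i$. It is $N(0,\mathbf{Id})$ under $P_0$ and $N(\sqrt{M\beta}\,\mathbf x,(1-\beta)\mathbf{Id})$ under $P$. For $0<s\le1$ and $\beta\le1/2$, a Gaussian integral gives

$$\begin{aligned}\frac1s\log\mathbb E_{P_0}\Big(\frac{dP}{dP_0}\Big)^{1+s}&=\frac M2\Big[\frac{(1+s)\beta\|\mathbf x\|_2^2}{1+s\beta}-\log(1-\beta)-\frac{\log(1+s\beta)}s\Big]\\&\le\frac{M\beta}2\big[(1+s)t+2\beta\big].\end{aligned}$$

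By Hölder's inequality,

$$P(E)\le\exp\Big(-\frac s{1+s}\,\frac{M\beta}2\big[(1-\gamma)\alpha-(1+s)t-2\beta-o(1)\big]\Big).$$

Fix a small $s$, and let $k/m$ tend to a small positive constant. The bracket is then bounded away from zero. Since $2^m=e^{o(M)}$, the result follows. ■

A typical unit vector has $\|\mathbf{\Phi y}\|_2^2\approx1$, but Lemma 3 provides some with $\|\mathbf{\Phi y}\|_2^2\approx\rho(\alpha)$. The planting argument of Achlioptas and Coja-Oghlan [20] transfers Proposition 3 to these vectors.

**Theorem 3:** Let $c<2e$, so that $\rho(\alpha)<\alpha$, and let $0<\gamma<1-\rho(\alpha)/\alpha$. Any given pursuit of width at most $m(N/m)^\gamma$ fails w.h.p. on some flat vector. In particular, every admissible reweighted ℓ^1 scheme with $(N/m)^{o(1)}$ iterations has its threshold for uniform recovery exactly at $c=2e$.

*Proof:* We have $\alpha>1/e$ and $\rho(1/e)=1/e$, so indeed $\rho(\alpha)<\alpha$. Fix $t$ with $\rho(\alpha)<t<\min\{1,(1-\gamma)\alpha\}$, and let $\kappa$ be given by Proposition 3. Then choose $t'\in(\rho(\alpha),t)$ with $\alpha-I(t')<\kappa$.

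Consider the vectors $\mathbf y=\mathbf 1_\Omega/\sqrt m$ with $|\Omega|=m$ and $\|\mathbf{\Phi y}\|_2^2\le t'$. By Lemma 3, w.h.p. at least one exists. The expected number of them that the pursuit recovers is at most

$$\binom Nm e^{-MI(t')/2}e^{-\kappa M}\le e^{-\kappa M/2+o(M)}\to0.$$

This proves the first claim.

An admissible scheme with $(N/m)^{o(1)}$ iterations has width $M(N/m)^{o(1)}=m(N/m)^{o(1)}$, so it fails when $c<2e$. When $c>2e$, w.h.p. $\nu_1(m)<1$, and the first iterate is correct. Later iterates remain correct, as observed in [2]. Indeed, if $\Omega$ is the true support, admissible weights satisfy $\|\mathbf{Wz}_\Omega\|_1<\|\mathbf{Wz}_{\Omega^c}\|_1$ for every nonzero null vector $\mathbf z$. ■

For example, the strong threshold of ℓ^{1/2} has $\alpha\approx2.07$ and $\rho(\alpha)\approx0.049$. A pursuit that matches its uniform performance must read more than $m(N/m)^{0.97}$ atoms.

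## IV. A determinant in place of RIP?

Davies and Gribonval [1] called for a finer tool than the RIP for studying ℓ^p recovery. For Gaussian dictionaries under severe undersampling, inequality (9) is such a tool. For a single vector it is an asymmetric RIP. For several vectors it bounds their combined distortion, where the RIP allows each of them to be extreme at once. This extra information gives the exact threshold for every penalty considered here.

The results also separate the optimisation problem from the algorithms used on it. The gain from $p<1$ is large, and non-convexity does not prevent us from finding a nearly optimal representation of generic data. Yet for $c_S(p)<c<2e$ there are sparse vectors that solve (1) uniquely and that a narrow pursuit does not find, however it chooses its weights.

Three limits should be kept in mind. The results are proved for Gaussian dictionaries only. They hold to leading order as $N/m\to\infty$, so Table I is not a prediction for moderate $N/m$, and Theorem 3 leaves room for lower order gains from reweighting. Finally, Theorem 3 needs no complexity assumption but covers only pursuits, and does not apply to polynomial-time algorithms that use the whole dictionary in other ways.

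## References

[1] M. Davies and R. Gribonval, "The restricted isometry property and ℓ^p sparse recovery failure," in *Proc. SPARS*, 2009.

[2] M. E. Davies and R. Gribonval, "Restricted isometry constants where ℓ^p sparse recovery can fail for $0<p\le1$," *IEEE Trans. Inf. Theory*, vol. 55, 2009.

[3] T. T. Cai and A. Zhang, "Sparse representation of a polytope and recovery of sparse signals and low-rank matrices," *IEEE Trans. Inf. Theory*, vol. 60, 2014.

[4] R. Zhang and S. Li, "Optimal RIP bounds for sparse signals recovery via ℓ_p minimization," *Appl. Comput. Harmon. Anal.*, vol. 47, 2019.

[5] R. Gribonval and M. Nielsen, "Highly sparse representations from dictionaries are unique and independent of the sparseness measure," *Appl. Comput. Harmon. Anal.*, vol. 22, 2007.

[6] D. L. Donoho and J. Tanner, "Counting faces of randomly projected polytopes when the projection radically lowers dimension," *J. Amer. Math. Soc.*, vol. 22, 2009.

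[7] R. Chartrand and V. Staneva, "Restricted isometry properties and nonconvex compressive sensing," *Inverse Problems*, vol. 24, 2008.

[8] S. Foucart, A. Pajor, H. Rauhut and T. Ullrich, "The Gelfand widths of ℓ_p-balls for $0<p\le1$," *J. Complexity*, vol. 26, 2010.

[9] M. Wang, W. Xu and A. Tang, "On the performance of sparse recovery via ℓ_p-minimization $(0\le p\le1)$," *IEEE Trans. Inf. Theory*, vol. 57, 2011.

[10] M. Stojnic, "Lifting ℓ_q-optimization thresholds," arXiv:1306.3976, 2013.

[11] L. Zheng, A. Maleki, H. Weng, X. Wang and T. Long, "Does ℓ_p-minimization outperform ℓ_1-minimization?" *IEEE Trans. Inf. Theory*, vol. 63, 2017.

[12] E. J. Candès, M. B. Wakin and S. P. Boyd, "Enhancing sparsity by reweighted ℓ_1 minimization," *J. Fourier Anal. Appl.*, vol. 14, 2008.

[13] M. A. Khajehnejad, W. Xu, A. S. Avestimehr and B. Hassibi, "Improving the thresholds of sparse recovery: an analysis of a two-step reweighted basis pursuit algorithm," arXiv:1111.1396, 2011.

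[14] D. Gamarnik and I. Zadik, "Sparse high-dimensional linear regression. Estimating squared error and a phase transition," *Ann. Statist.*, vol. 50, 2022.

[15] R. Saab and Ö. Yılmaz, "Sparse recovery by non-convex optimization – instance optimality," *Appl. Comput. Harmon. Anal.*, vol. 29, 2010.

[16] B. Derrida, "A generalization of the random energy model which includes correlations between energies," *J. Physique Lett.*, vol. 46, 1985.

[17] A. Crisanti and H.-J. Sommers, "The spherical p-spin interaction spin glass model: the statics," *Z. Phys. B*, vol. 87, 1992.

[18] R. Venkataramanan, T. Sarkar and S. Tatikonda, "Lossy compression via sparse linear regression: computationally efficient encoding and decoding," *IEEE Trans. Inf. Theory*, vol. 60, 2014.

[19] A. M. Frieze, "On the independence number of random graphs," *Discrete Math.*, vol. 81, 1990.

[20] D. Achlioptas and A. Coja-Oghlan, "Algorithmic barriers from phase transitions," in *Proc. FOCS*, 2008.

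[21] S. Floyd and M. Warmuth, "Sample compression, learnability, and the Vapnik–Chervonenkis dimension," *Machine Learning*, vol. 21, 1995.
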